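\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Aset}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{a_{\max}}
\newcommand{\lfix}{\lambda^{\mathrm{fix}}}
\newcommand{\lran}{\lambda^{\mathrm{ran}}}

\title{Can the Curve Keep a Secret?\\ Exact Sandwich Thresholds for Fee-Free Pools\\ Beyond Constant Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private mempool may conceal the size of a swap and still leak an interval
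$[\ell,u]$ that contains it. Lin, Li, and Lai determined when such a leak
supports a sandwich attack on a fee-free constant-product pool, and found that
only $\ell$ matters. What happens on other pools? We solve the problem for every
fee-free two-token pool with strictly concave output and unbounded price, and we
let the attacker randomize and risk cancelling the swap. As in their model,
there is one victim, whose direction and slippage tolerance $\tau$ are public.
A linear Volterra equation gives the largest expected profit that can be
guaranteed at every consistent size, together with an optimal attack. The upper
end $u$ is irrelevant at all pool states and tolerances if and only if the price
is log-concave in the input. Weighted pools have this property. Highly amplified
StableSwap pools do not, nor do concentrated-liquidity pools whose liquidity
drops at a tick ahead of the trade. A suitable curve pushes the guarantee of
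every fixed front-run arbitrarily close to zero once $u\ge\ell/(1-\tau)$. On
every curve, however, a random front-run earns at least
$(\tau+(1-\tau)\ln(1-\tau))\,\ell\approx\tau^2\ell/2$ in expectation at every
size $q\ge\ell$. This constant is optimal, and we also find the optimal constant
for each ratio $u/\ell$.
\end{abstract}

\begin{quote}
\itshape
``Give a portion to seven, and also to eight; for thou knowest not what evil
shall be upon the earth.''
\par\hfill -- Ecclesiastes 11:2 (King James Version)
\end{quote}

\section{Introduction}

A swap of unknown size $q$ is about to reach an automated market maker, and an
observer has learned that $q$ lies in $I=[\ell,u]$. Can the observer profit by
trading around the swap, whatever $q$ turns out to be? The trade in question is
the sandwich, in which the attacker buys just before the victim and sells just
after. The victim's only defense is a slippage guard, which cancels the swap if
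its output would fall below a fraction $1-\tau$ of the honest output. Hiding
orders has not ended these attacks: Heimbach et al.\ count 28.0 million
sandwiches against protected order flow on Solana and 30{,}607 on Ethereum
\cite{HSOT26}.

Lin, Li, and Lai \cite{LLL26} answered the question for a fee-free
constant-product pool with input reserve $X$. They require the front-run to be
\emph{robustly admissible}, meaning that it cancels no victim in $I$. By their
main theorem, these front-runs depend on $\ell$ alone, and the best one
guarantees
\begin{equation}
\frac{\tau\ell(X+\ell)}{X+\tau\ell}.
\label{eq:cp}
\end{equation}
It covers an execution cost $c$ exactly when $\ell$ exceeds a threshold, which
is about $c/\tau$ for small $c$. They leave other constant function market
makers (CFMMs) as an open problem, and suggest that StableSwap and piecewise
curves are likely to retain the underlying monotonicity
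\cite[Remark~6.10 and Section~7]{LLL26}.

We remove the restriction on the pool and the restriction on the attacker. A
pool is described by its \emph{curve} $G$, where $G(x)$ is the output for input
$x$. We assume that $G$ is increasing and strictly concave, with a marginal
price $p=1/G'$ that is positive and tends to infinity. Kinks are allowed. The
attacker may use any front-run, and earns nothing if the victim is cancelled.
Let $W(I)$ be the largest gross profit that a fixed front-run guarantees at every
$q\in I$. Let $V(I)$ be the largest expected gross profit that a random
front-run guarantees at every $q\in I$.

The first result computes both values and identifies the pools on which the
lower endpoint suffices.

\begin{maintheorem}[Exact values on every curve]
Fix a fee-free curve $G$, a tolerance $\tau\in(0,1)$, and $I=[\ell,u]$ with
$\ell>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
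\item The robustly admissible front-runs form an interval $[0,a^\star]$, and
$W(I)=\ell-G^{-1}\bigl(G(a^\star+\ell)-G(a^\star)\bigr)$.
\item An explicit linear Volterra equation determines $V(I)$ and an optimal
random front-run. The value $V(I)$ is also the minimum, over posteriors on $I$,
of the optimal expected profit.
\item If $p$ is log-concave, then
\[
W(I)=V(I)=\ell-G^{-1}\bigl((1-\tau)G(\ell)\bigr).
\]
If it is not, then for some pool state, tolerance, and interval these three
quantities are strictly increasing from left to right.
\end{enumerate}
\end{maintheorem}

The precise statements are Theorems~\ref{thm:robust}, \ref{thm:value},
and~\ref{thm:dichotomy}. For the constant product, part (iii) gives
\eqref{eq:cp} and shows that randomization cannot improve it. Log-concavity
fails for highly amplified StableSwap pools, and for Uniswap v3 pools whose
liquidity drops at a tick ahead of the trade (Proposition~\ref{prop:pools}). On
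those pools a front-run can hurt a large victim proportionally more than a small
one, because only the large victim is pushed into thin liquidity. An upper bound
on the size is then worth money.

This suggests choosing the curve so that a leaked interval is as useless as
possible. The second result says exactly how far that defense goes. Put
\begin{equation}
\kappa(\tau)=\tau+(1-\tau)\ln(1-\tau)=\frac{\tau^2}{2}+\frac{\tau^3}{6}+\cdots.
\label{eq:kappa}
\end{equation}

\begin{maintheorem}[The limit of protection by curve design]
Fix $\tau\in(0,1)$ and $I=[\ell,u]$ with $\ell>0$. Over all fee-free curves,
\[
\inf_G W(I)=\bigl(\ell-(1-\tau)u\bigr)^+,
\qquad
\inf_G V(I)=\frac{\tau\ell}{\Psi(\ln(u/\ell))},
\]
where $\Psi$ is the finite sum \eqref{eq:psi}. The second infimum decreases to
$\kappa(\tau)\ell$ as $u\to\infty$. Hence, for a cost $c>0$, a leaked lower
bound $\ell>c/\kappa(\tau)$ supports an attack with positive expected net payoff
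at every consistent size, on every such curve and for every $u$. No smaller
threshold has this property.
\end{maintheorem}

This combines Theorems~\ref{thm:universal} and~\ref{thm:threshold}. Take
$\tau=1\%$. On a log-concave pool, the lower bound that can safely leak is less
than $100c$. With the best curves and wide intervals, the safe lower bound is
unlimited against fixed front-runs, but only about $19{,}933c$ against random
ones. The attack behind the last figure is easy to state. Draw $U$ uniformly
from $(0,1)$, set $s=\ell/U$, and play the largest robustly admissible front-run
for the interval $[(1-\tau)s,s]$.

The value $V$ matters even if no trader tosses a coin. When the right to
sandwich is auctioned, the rent is positive under every posterior exactly when
$V(I)>c$ (Corollary~\ref{cor:auction}).

Like the theorem they extend, Theorems~A and~B assume one victim, a public
direction and tolerance, and no swap fee. For a fee withheld from the reserves,
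Proposition~\ref{prop:fee} gives $W$ on every curve and $V$ on log-concave
curves. On the remaining curves it gives only bounds on $V$.

\section{Related Work}

The closest work is that of Lin, Li, and Lai \cite{LLL26}. We take from them the
interval leak, robust admissibility, the execution auction, and the plan of
proving two monotonicity properties, one for profit and one for the victim's
relative output. We show that the first holds on every curve and that the second
is equivalent to log-concavity of the price. They also study front-runs with a
bounded failure probability under a given posterior, whereas $V$ needs no
posterior.

A second line of work treats victims of known size. Zhou et al.\ \cite{ZQTLG21},
Heimbach and Wattenhofer \cite{HW22}, and Bartoletti, Chiang, and
Lluch-Lafuente \cite{BCL21} optimize attacks on constant-product pools.
Heimbach, Schertenleib, and Wattenhofer find the smallest attackable trade on
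such a pool with a fee \cite{HSW23}. Kulkarni, Diamandis, and Chitra
\cite{KDC22} treat general CFMMs. The profit identity \eqref{eq:profit}, and
with it the value for a known size, comes from their equations (4)--(6). Angeris
et al.\ bound sandwich value from above on concave curves \cite{ACDK23}. Gogol et
al.\ observe, in a small-trade approximation, that an attacker gains by pushing
a victim of known size across a tick into thinner liquidity \cite{GSGT26}. Our
extremal curves have such a drop, which works against an attacker who is unsure
of the size.

Our method has classical sources. Solving a game by an integral equation that
makes the opponent indifferent is standard for games of timing \cite{Karlin59}.
A front-run also resembles a posted price, which earns more as it rises until it
is refused, and random prices are optimal under regret and ratio criteria
\cite{BS11,EM10}. Here the payoff from an accepted action depends on the hidden
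type too, and randomization improves the absolute worst case. The function
$\Psi$ is, up to normalization, Erlang's waiting-time distribution for a queue
with Poisson arrivals and constant service time \cite{Erlang09}.

\section{Preliminaries and Model}

\subsection{Curves and Sandwiches}

The victim pays token $X$ for token $Y$. We describe the pool by its forward
exchange function \cite{AAECB21}.

\begin{definition}[Curve]
A \emph{curve} is a continuous, strictly increasing, strictly concave function
$G:[0,\infty)\to[0,\infty)$ with $G(0)=0$ whose right derivative $g$ satisfies
$g(0)<\infty$ and $g(x)\to0$ as $x\to\infty$. Its \emph{price} is $p=1/g$. The
pool \emph{in state} $x\ge0$ is the curve $G_x(t)=G(x+t)-G(x)$.
\end{definition}

Until Section~\ref{sec:fee} there is no fee. A pool that has received a net
amount $x$ of token $X$ has therefore paid out a net amount $G(x)$ of token $Y$,
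whatever the order of the trades.

Fix $\tau\in(0,1)$ and write $\beta=1-\tau$. After a front-run of size $a\ge0$,
a victim of size $q>0$ is offered
\[
v(a,q)=G(a+q)-G(a).
\]
The front-run is \emph{admissible} for $q$ if $v(a,q)\ge\beta G(q)$. In that
case the victim trades, and the attacker sells back its $G(a)$ units of $Y$. The
pool's net payout is then $v(a,q)$, so its net receipt is $G^{-1}(v(a,q))$. The
rest of the victim's input is the attacker's gross profit:
\begin{equation}
\pi(a,q)=q-G^{-1}\bigl(v(a,q)\bigr).
\label{eq:profit}
\end{equation}
If $a$ is not admissible, the victim is cancelled and the sale returns exactly
$a$. By Lemma~\ref{lem:mono}, the front-runs admissible for $q$ form an interval
$[0,\amax(q)]$, with $\amax$ continuous and positive. The gross payoff is thus
\[
\Pi(a,q)=\pi(a,q)\,\one\{a\le\amax(q)\},
\]
and an attacker who knows $q$ earns
\[
w(q)=\pi(\amax(q),q)=q-G^{-1}\bigl(\beta G(q)\bigr).
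\]
Every attempt costs $c$, whether or not the victim trades.

\subsection{Leakage and Guarantees}

The attacker knows $G$, $\tau$, the direction, and an interval $I=[\ell,u]$
containing $q$, where $0<\ell\le u<\infty$. Since $\Pi(a,q)<q$, a leak without a
positive lower bound never guarantees that a positive cost is covered.

\begin{definition}[Guarantees]
The \emph{robustly admissible set} $\Aset(I)$ consists of the front-runs that
are admissible for all $q\in I$. The \emph{fixed} and \emph{randomized} values
of the leak are
\[
W(I)=\sup_{a\ge0}\ \inf_{q\in I}\Pi(a,q),
\qquad
V(I)=\sup_{\sigma}\ \inf_{q\in I}\int\Pi(a,q)\,d\sigma(a),
\]
where $\sigma$ ranges over Borel probability measures on $[0,\infty)$. The
value of a posterior $\mu$ on $I$ is
$R(\mu)=\sup_{a\ge0}\int\Pi(a,q)\,d\mu(q)$.
\end{definition}

By Fubini's theorem, $V(I)\le R(\mu)$ for every $\mu$ on $I$. Taking the point
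mass $\mu=\delta_\ell$ gives
\begin{equation}
W(I)\le V(I)\le w(\ell).
\label{eq:chain}
\end{equation}

\subsection{Execution Auction}

We use the auction of \cite{LLL26}, with its admissibility requirement removed.
At least two risk-neutral traders share a posterior $\mu$ on $I$. Each either
abstains or names a front-run $a\ge0$ and a payment $P\ge0$. The highest payment
wins, under a fixed tie-breaking rule. The winner receives $\Pi(a,q)-P-c$, and
the others receive $0$. Equilibria are in pure strategies.

\section{Main Results}

Throughout this section $G$ is a fee-free curve, $\tau\in(0,1)$, and
$I=[\ell,u]$.

\begin{theorem}[Robust admissibility and the fixed value]
\label{thm:robust}
Let $a^\star(I)=\min_{q\in I}\amax(q)$. Then $\Aset(I)=[0,a^\star(I)]$. Within
$\Aset(I)$, the front-run $a^\star(I)$ uniquely maximizes the profit at each
$q\in I$, the expected profit under each posterior, and the worst-case profit.
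Moreover, $W(I)=\pi(a^\star(I),\ell)$.
\end{theorem}

The optimal random attack guesses an upper bound $s\in I$ and plays
$\bar a(s):=a^\star([\ell,s])$. For $s,q\in I$ put
\begin{equation}
k(s,q)=\pi(\bar a(s),q),
\qquad
\varphi(s,q)=1-\frac{g(\bar a(s)+q)}{g(q-k(s,q))}.
\label{eq:kernel}
\end{equation}

\begin{theorem}[Exact randomized value]
\label{thm:value}
The equation
\begin{equation}
k(q,q)\,n(q)=\varphi(u,q)+\int_q^u\varphi(s,q)\,n(s)\,ds
\qquad(q\in I)
\label{eq:volterra}
\end{equation}
has a unique bounded Borel solution $n$, and $n\ge0$. Let
$N=1+\int_\ell^u n(s)\,ds$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item We have $V(I)=k(u,u)/N$. This value is attained by drawing $s$ from
$(\delta_u+n(s)\,ds)/N$ and playing $\bar a(s)$.
\item We have $V(I)=\min_\mu R(\mu)$, where $\mu$ ranges over posteriors on $I$
and the minimum is attained.
\item If $a^\star(I)=\amax(\ell)$, then $W(I)=V(I)=w(\ell)$. Otherwise
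$W(I)<V(I)<w(\ell)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[When the lower endpoint suffices]
\label{thm:dichotomy}
Each of the following statements holds for all states, tolerances, and intervals
if and only if $\ln p$ is concave on $[0,\infty)$:
\[
\Aset([\ell,u])=\Aset([\ell,\ell]);\qquad
W(I)=w(\ell);\qquad V(I)=w(\ell);\qquad V(I)=W(I).
\]
In state $x$, all quantities are computed from $G_x$.
\end{theorem}

For the next result let $\theta=\beta/\tau$ and $\eta=\ln(1/\beta)$, and define
\begin{equation}
\Psi(t)=\sum_{j=0}^{\lfloor t/\eta\rfloor}
\frac{\bigl(-\theta(t-j\eta)\bigr)^j}{j!}\,e^{\theta(t-j\eta)}
\qquad(t\ge0).
\label{eq:psi}
\end{equation}

\begin{theorem}[Sharp bounds over all curves]
\label{thm:universal}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every curve satisfies
\[
W(I)>(\ell-\beta u)^+,
\qquad
V(I)\ge\frac{\tau\ell}{\Psi(\ln(u/\ell))}.
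\]
The function $\Psi$ is nondecreasing, with $\Psi(0)=1$ and limit
$\tau/\kappa(\tau)$.
\item Let $B\ge u$, and let $G_i$ be curves with $G_i(t)\to\min\{t,B\}$ for all
$t\ge0$. Then their values $W(I)$ and $V(I)$ converge to the two bounds in (a).
\item Let $s=\ell/U$ with $U$ uniform on $(0,1)$. On every curve, the front-run
$a^\star([\beta s,s])$ has expected gross profit at least $\kappa(\tau)\ell$ at
every size $q\ge\ell$.
\end{enumerate}
\end{theorem}

Sequences as in (b) exist among both StableSwap and Uniswap v3 curves
(Proposition~\ref{prop:pools}). For $u\le\ell/\beta$, the bound on $V$ equals
$\tau\ell(\ell/u)^{\beta/\tau}$. At $u=\ell/\beta$ it still exceeds
$\tau\ell/e$, while the bound on $W$ has already reached zero.

\begin{theorem}[Leakage thresholds]
\label{thm:threshold}
Fix $c>0$ and $u>0$. There are numbers $0<\lran\le\lfix\le u$, depending on
$G,\tau,c,u$, with the following properties.
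\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $\ell\in(0,u]$, some fixed front-run has positive net payoff at every
$q\in I$ if and only if $W(I)>c$, which holds if and only if $\ell>\lfix$.
\item For $\ell\in(0,u]$, some random front-run has positive expected net payoff
at every $q\in I$ if and only if $V(I)>c$, which holds if and only if
$\ell>\lran$.
\item Let $\lambda_c$ be the unique solution of $w(\lambda_c)=c$. Then
$\lambda_c<c/\tau$ and $\lran\ge\min\{\lambda_c,u\}$. If $p$ is log-concave,
then $\lran=\lfix=\min\{\lambda_c,u\}$.
\item Over all curves,
\[
\sup_G\lfix=\min\{u,\ c+\beta u\},
\qquad
\sup_{G,\,u}\lran=\frac{c}{\kappa(\tau)}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The auction under an unknown posterior]
\label{cor:auction}
If $V(I)>c$, then under every posterior $\mu$ on $I$ an equilibrium exists, and
every equilibrium sells the slot for $R(\mu)-c\ge V(I)-c>0$. If $V(I)\le c$,
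then under some posterior on $I$ it is an equilibrium for all traders to
abstain.
\end{corollary}

\section{Proof Overview}

Three lemmas carry the argument. They are proved, along with the theorems, in
Appendix~\ref{app:main}. The first collects what follows from concavity alone,
and it gives Theorem~\ref{thm:robust}.

\begin{lemma}[Monotonicity]
\label{lem:mono}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The front-runs admissible for $q>0$ form an interval $[0,\amax(q)]$. The
function $\amax$ is positive and continuous, and $v(\amax(q),q)=\beta G(q)$.
\item The profit $\pi$ is continuous and strictly increasing in $a$, with
$0=\pi(0,q)\le\pi(a,q)<q$. For $a>0$ it is strictly increasing and $1$-Lipschitz
in $q$, with right derivative $1-g(a+q)/g(q-\pi(a,q))$.
\item The function $w$ is continuous and strictly increasing, and
$\tau q<w(q)<q$.
\end{enumerate}
\end{lemma}

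Since profit rises with $q$, a larger victim troubles the attacker only if it
tolerates less front-running than every smaller victim in $I$. We may therefore
replace $\amax$ by its running minimum $\bar a$. The game becomes triangular: a
guess $s$ pays $k(s,q)$ if $q\le s$, and nothing otherwise. The second lemma
solves such games.

\begin{lemma}[Triangular games]
\label{lem:triangle}
Let $k:I\times I\to[0,\infty)$ be any continuous function that is nonincreasing
in its first argument and has $k(q,q)>0$. Suppose that
\[
k(s,q)=k(s,s)-\int_q^s\varphi(s,t)\,dt\qquad(q\le s)
\]
for a Borel function $\varphi$ with values in $[0,1]$. Then \eqref{eq:volterra}
has a unique bounded Borel solution $n$, and $n\ge0$. Put $N=1+\int_\ell^u n$,
$\nu=(\delta_u+n(s)\,ds)/N$, and $\gamma=k(u,u)/N$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $q\in I$, $\int_{[q,u]}k(s,q)\,d\nu(s)=\gamma$.
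\item For every $\varepsilon>0$ there is a finitely supported probability
measure $\mu$ on $I$ such that
$\int_{[\ell,s]}k(s,q)\,d\mu(q)\le\gamma+\varepsilon$ for all $s\in I$.
\end{enumerate}
\end{lemma}

To find the curve that is hardest to attack, consider the \emph{cliff}
$\min\{t,B\}$, which sells $B$ units at price $1$ and then nothing. A front-run
that leaves $\beta s$ units for a victim of size $q\le B$ earns
\[
K(s,q)=(q-\beta s)^+\,\one\{q\le s\}.
\]
The attacker must thus guess $q$ to within a factor $\beta$. The third lemma
says that every action on the cliff can be matched on every curve, at all sizes
at once.

\begin{lemma}[Comparison with the cliff]
\label{lem:cliff}
On every curve, $\Pi\bigl(a^\star([\beta s,s]),q\bigr)\ge K(s,q)$ for all
$s,q>0$.
\end{lemma}

The cliff is a limit of curves, so the infimum of $V$ is the value of the game
$K$. That game is triangular too. On a logarithmic scale its Volterra equation
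becomes the delay equation $\Psi'(t)=\theta(\Psi(t)-\Psi(t-\eta))$, which gives
Theorem~\ref{thm:universal}.

For Theorem~\ref{thm:dichotomy}, we note that the victim's relative output is a
chord slope of the function $y\mapsto G(a+G^{-1}(y))$. The smallest victim
always binds exactly when this function is convex for every $a$, and that is
equivalent to log-concavity of the price.

\section{Extensions and Boundary Cases}

The proofs for this section are in Appendix~\ref{app:ext}.

\subsection{Standard Pools}

\begin{proposition}[Three fee-free families]
\label{prop:pools}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The weighted pool with reserves $(X,Y)$ and invariant $X^\omega Y$, where
$\omega>0$, has a log-concave price, and
\[
W(I)=V(I)=X+\ell-X\Bigl(\tau+\beta\bigl(\tfrac{X}{X+\ell}\bigr)^{\omega}\Bigr)^{-1/\omega}.
\]
For $\omega=1$ this is \eqref{eq:cp}.
\item Consider a Uniswap v3 pool \cite{v3} with finitely many positions, one of
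them full-range. Its price is log-concave if and only if the active liquidity
drops at no tick ahead of the current price in the direction of the trade.
\item The curves of two-token StableSwap pools \cite{Egorov19} with reserves
$(B,B)$ converge pointwise to $\min\{t,B\}$ as the amplification tends to
infinity. So do the curves of suitable Uniswap v3 pools with two positions. For
fixed $\tau$ and $\ell<u\le B$, all pools far enough along either family satisfy
$W(I)<V(I)<w(\ell)$.
\end{enumerate}
\end{proposition}

\subsection{Leaking the Leading Bits}

As in \cite{LLL26}, let sizes lie in $(0,Q]$ and let the first $d\ge1$ bits of
$q/Q$ leak. The resulting bins are $(0,Q2^{-d}]$ and
$[jQ2^{-d},(j+1)Q2^{-d}]$ for $1\le j<2^d$.

\begin{proposition}[How many bits a curve can protect]
\label{prop:bits}
Let $c>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There is a fee-free curve with $W\le c$ on every bin if and only if
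$Q(\tau-2^{-d})<c$.
\item If $Q>2c/\kappa(\tau)$, then $V>c$ on the top bin, for every fee-free
curve and every $d\ge1$.
\end{enumerate}
\end{proposition}

At $\tau=1\%$, a suitable curve therefore withstands a six-bit leak against
fixed front-runs, however large $Q/c$ is. Against random front-runs, one bit is
too many once $Q/c$ is large.

\subsection{Swap Fees}
\label{sec:fee}

Suppose that a fraction $\rho\in[0,1)$ of every input is withheld and kept
outside the reserves, as in \cite[Proposition~6.7]{LLL26}. Let $\alpha=1-\rho$
and $\alpha I=[\alpha\ell,\alpha u]$. We describe a front-run by its effective
input $b$, which costs $b/\alpha$. If the victim adds an effective input $z$,
the gross profit is
\[
\pi_\rho(b,z)=b+z-G^{-1}\bigl(G(b+z)-\alpha G(b)\bigr)-b/\alpha.
\]
The payoff $\Pi_\rho(b,q)$ equals $\pi_\rho(b,\alpha q)$ if
$b\le\amax(\alpha q)$, and $\pi_\rho(b,0)$ otherwise, so a failed attack still
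pays fees. Define $W_\rho$ and $V_\rho$ from $\Pi_\rho$ as before.

\begin{proposition}[Values with a fee]
\label{prop:fee}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item On every curve,
$W_\rho(I)=\max_{0\le b\le a^\star(\alpha I)}\pi_\rho(b,\alpha\ell)$ and
\[
\alpha V(\alpha I)-(\alpha^{-1}-\alpha)\,\amax(\alpha\ell)\le V_\rho(I)\le V(\alpha I).
\]
\item If $p$ is log-concave, then
$V_\rho(I)=W_\rho(I)=\max_{0\le b\le\amax(\alpha\ell)}\pi_\rho(b,\alpha\ell)$.
This value does not depend on $u$, and it is positive if and only if
$p(\alpha\ell)>p(0)/\alpha^2$.
\end{enumerate}
\end{proposition}

Fees grow with the front-run, and a deep, flat pool calls for a large
front-run. The bound $\kappa(\tau)\ell$ should therefore not be applied to pools
that charge a fee.

\paragraph{Consequences for a privacy layer.}
On a fee-free pool with a log-concave price, guaranteed attacks are excluded by
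revealing no lower bound above $\lambda_c$. On other fee-free pools an upper
bound can be sensitive too, and the right test is $V(I)\le c$. No choice of
curve makes a lower bound above $c/\kappa(\tau)$ pass that test.
Table~\ref{tab:thresholds} compares the limits. Passing the test excludes only
guarantees, since an attack may still pay under a particular posterior.

\begin{table}[ht]
\centering
\caption{Limits on the lower bound that can leak from a fee-free pool, in units
of $c$. The last two rows are suprema over curves and upper endpoints.}
\label{tab:thresholds}
\smallskip
\begin{tabular}{lrrrr}
\toprule
 & $\tau=0.1\%$ & $\tau=0.5\%$ & $\tau=1\%$ & $\tau=2\%$\\
\midrule
Log-concave price (less than) & 1{,}000 & 200 & 100 & 50\\
Any curve, random front-run (rounded) & 1{,}999{,}333 & 79{,}867 & 19{,}933 & 4{,}967\\
Any curve, fixed front-run & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
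\bottomrule
\end{tabular}
\end{table}

\section{Open Problems}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Fees without log-concavity.} With a fee, profit need not increase
with the front-run and failure causes a trading loss, so
Lemma~\ref{lem:triangle} does not apply. What is $V_\rho$ exactly?
\item \textbf{Curves that protect at many states.} Our extremal curves are built
around the current price. How small can $V$ be at all states of a single curve
whose liquidity varies by a bounded factor?
\item \textbf{Several victims.} When one front-run precedes several hidden
orders, cancelling one order changes the prices offered to the later ones. Is
the cliff still the hardest curve to attack?
\end{enumerate}

\appendix

\section{Deferred Proofs for the Main Results}
\label{app:main}

\subsection{Structural lemmas}

We use two consequences of strict concavity. For $h>0$ the increment
$G(x+h)-G(x)$ is strictly decreasing in $x$. Also $G(tx)>tG(x)$ for $0<t<1$ and
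$x>0$.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
For (i), $v(\cdot,q)$ is continuous and strictly decreasing, $v(0,q)=G(q)$, and
$0<v(a,q)\le qg(a)\to0$ as $a\to\infty$. So it equals $\beta G(q)$ at a unique
point $\amax(q)>0$. If $0\le a'<\amax(q)<a''$, the strict inequalities
$v(a',q)>\beta G(q)>v(a'',q)$ persist for nearby $q$. This proves continuity.

For (ii), the first sentence follows from \eqref{eq:profit} and these properties
of $v$. Let $a>0$ and $h>0$, and put $z=G^{-1}(v(a,q))$ and
$z'=G^{-1}(v(a,q+h))$. Since $z<a+q$,
\[
0<G(z')-G(z)=G(a+q+h)-G(a+q)<G(z+h)-G(z).
\]
Hence $0<z'-z<h$, that is, $0<\pi(a,q+h)-\pi(a,q)<h$. The increasing function
$v(a,\cdot)$ has right derivative $g(a+q)$ at $q$, and $G^{-1}$ has right
derivative $1/g(z)$ at $G(z)$. The chain rule gives the stated formula.

For (iii), $0<\beta G(q)<G(\beta q)$ gives $\tau q<w(q)<q$. Now put
$z=G^{-1}(\beta G(q))<q$ and $z'=G^{-1}(\beta G(q+h))$. Then
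$G(z')-G(z)=\beta(G(q+h)-G(q))<G(z+h)-G(z)$. So $z'-z<h$, and $w(q+h)>w(q)$.
Continuity is clear.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Let $k_{\min}=\min_{q\in I}k(q,q)>0$. On bounded Borel functions define
\[
(Tf)(q)=\frac1{k(q,q)}\int_q^u\varphi(s,q)f(s)\,ds.
\]
This operator preserves nonnegativity, and by induction
$|T^jf(q)|\le\|f\|_\infty\,((u-q)/k_{\min})^j/j!$. Equation
\eqref{eq:volterra} reads $n=n_0+Tn$ with $n_0(q)=\varphi(u,q)/k(q,q)$. Its
unique bounded solution is therefore $n=\sum_{j\ge0}T^jn_0\ge0$.

For (i), let $\tilde\nu=N\nu$. Equation \eqref{eq:volterra} says that
$k(t,t)n(t)=\int_{[t,u]}\varphi(s,t)\,d\tilde\nu(s)$. By Fubini's theorem,
\begin{align*}
\int_{[q,u]}k(s,q)\,d\tilde\nu(s)
&=\int_{[q,u]}k(s,s)\,d\tilde\nu(s)-\int_q^u\!\int_{[t,u]}\varphi(s,t)\,d\tilde\nu(s)\,dt\\
&=k(u,u)+\int_q^uk(s,s)n(s)\,ds-\int_q^uk(t,t)n(t)\,dt=k(u,u).
\end{align*}

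For (ii), uniform continuity gives a grid $\ell=q_0<\dots<q_J=u$ such that
\[
k(q_i,q)-\varepsilon\le k(s,q)\le k(q_i,q)
\]
for all $s,q\in I$, where $q_i$ is the largest grid point not exceeding $s$.
Define $m_0,\dots,m_J$ recursively by
\[
\sum_{j\le i}m_j\,k(q_i,q_j)=1\qquad(0\le i\le J).
\]
Then $m_0>0$. Subtracting consecutive equations shows, by induction, that
\[
m_i\,k(q_i,q_i)=\sum_{j<i}m_j\bigl(k(q_{i-1},q_j)-k(q_i,q_j)\bigr)\ge0
\qquad(i\ge1).
\]
Let $M=\sum_jm_j$ and $H(s)=\sum_{j:\,q_j\le s}m_jk(s,q_j)$. By the choice of
the grid, $1-\varepsilon M\le H\le1$ on $I$. By (i), $\int H\,d\nu=M\gamma$.
Thus $1-\varepsilon M\le M\gamma$, or $1/M\le\gamma+\varepsilon$. For
$\mu=\sum_jm_j\delta_{q_j}/M$, the integral in (ii) is $H(s)/M\le1/M$, as
required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cliff}]
Since $\Pi\ge0$, we may assume $q\in[\beta s,s]$. Let
$a=a^\star([\beta s,s])$, which is admissible for $q$. Choose $t\in[\beta s,s]$
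with $a=\amax(t)$, so that $v(a,t)=\beta G(t)$. Both $v(a,\cdot)$ and $G$ are
increasing and concave, and both vanish at $0$. Using $q\le s$, then $t\le s$,
and then $\beta s\le t$, we get
\[
v(a,q)\le v(a,s)\le\frac st\,v(a,t)=\frac{\beta s}{t}\,G(t)\le G(\beta s).
\]
By \eqref{eq:profit}, $\pi(a,q)\ge q-\beta s$.
\end{proof}

\subsection{Exact values}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Lemma~\ref{lem:mono}(i) gives $\Aset(I)=[0,a^\star(I)]$ with $a^\star(I)>0$. On
this set $\Pi=\pi$, and by Lemma~\ref{lem:mono}(ii) the worst-case profit is
$\pi(a,\ell)$. All three objectives are therefore strictly increasing in $a$.
A front-run outside $\Aset(I)$ earns $0$ at some size in $I$, so
$W(I)=\pi(a^\star(I),\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The function $\bar a$ is positive, continuous, and nonincreasing. By
Lemma~\ref{lem:mono}(ii), $k(s,\cdot)$ is increasing and $1$-Lipschitz with right
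derivative $\varphi(s,\cdot)$, so it is the integral of that derivative. The
function $\varphi$ is Borel because $g$ is monotone. Thus
Lemma~\ref{lem:triangle} applies to \eqref{eq:kernel}. Let $\nu$ and $\gamma$ be
as in that lemma.

\emph{Lower bound.} The front-run $\bar a(s)$ is admissible for all
$q\in[\ell,s]$, so $\Pi(\bar a(s),q)\ge k(s,q)\one\{q\le s\}$ on $I$. By
Lemma~\ref{lem:triangle}(i), drawing $s$ from $\nu$ earns at least $\gamma$ at
every size. Hence $V(I)\ge\gamma$.

\emph{Upper bound.} Take $\mu$ from Lemma~\ref{lem:triangle}(ii). Move each atom
$q$ of $\mu$ to a point $q^\flat\in[\ell,q]$ with $\amax(q^\flat)=\bar a(q)$,
and call the result $\mu^\flat$. For every $a\ge0$,
\[
\Pi(a,q^\flat)\le\pi(a,q)\,\one\{a\le\bar a(q)\}.
\]
If $a>\bar a(\ell)$, the right side vanishes. Otherwise let $s$ be the largest
point of $I$ with $\bar a(s)\ge a$. Then the right side is at most
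$k(s,q)\one\{q\le s\}$. It follows that $R(\mu^\flat)\le\gamma+\varepsilon$.
Since $\varepsilon$ is arbitrary,
\[
\gamma\le V(I)\le\inf_\mu R(\mu)\le\gamma.
\]
This proves (a), and (b) apart from attainment.

\emph{Attainment.} Let $\Pi^\circ(a,q)=\pi(a,q)\one\{a<\amax(q)\}$. Then
$\Pi^\circ\le\Pi$, and $\Pi^\circ(a',q)\to\Pi(a,q)$ as $a'\uparrow a>0$. By
bounded convergence, $R(\mu)=\sup_a\int\Pi^\circ(a,q)\,d\mu(q)$. Each function
$\Pi^\circ(a,\cdot)$ is bounded and lower semicontinuous on $I$. So $R$ is lower
semicontinuous on the weakly compact set of probability measures on $I$, and it
attains its minimum.

\emph{Part (c).} Write $a^\star=a^\star(I)$. If $a^\star=\amax(\ell)$, then
$W(I)=w(\ell)$, and \eqref{eq:chain} gives the claim. Suppose instead that
$a^\star=\amax(q_1)<\amax(\ell)$ for some $q_1\in I$. Then $W(I)<w(\ell)$. Under
the posterior $(1-\varepsilon)\delta_\ell+\varepsilon\delta_{q_1}$, a front-run
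$a\le a^\star$ earns at most $W(I)+\varepsilon u$, and a larger one earns at
most $(1-\varepsilon)w(\ell)$. For small $\varepsilon>0$ both bounds are below
$w(\ell)$, so $V(I)<w(\ell)$.

Next fix $a'\in(a^\star,\amax(\ell))$. By continuity, $a'$ is admissible on
$[\ell,\ell']$ for some $\ell'\in(\ell,u]$. Play $a'$ with probability
$\varepsilon$ and $a^\star$ otherwise. On $[\ell,\ell']$ this earns at least
$(1-\varepsilon)W(I)+\varepsilon\pi(a',\ell)>W(I)$. On $[\ell',u]$ it earns at
least $(1-\varepsilon)\pi(a^\star,\ell')$, which exceeds $W(I)$ for small
$\varepsilon$. So $V(I)>W(I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
By Theorems~\ref{thm:robust} and~\ref{thm:value}(c), each of the four statements
is equivalent to $a^\star(I)=\amax(\ell)$. This holds for all intervals exactly
when $\amax$ is nondecreasing. For $x\ge0$ and $a,q>0$, let
\[
r_x(a,q)=\frac{G(x+a+q)-G(x+a)}{G(x+q)-G(x)}\in(0,1).
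\]
In state $x$, the front-run $a$ is admissible for $q$ exactly when
$r_x(a,q)\ge\beta$.

We claim that $\amax$ is nondecreasing for all $x$ and $\tau$ if and only if
$r_x(a,\cdot)$ is nondecreasing for all $x$ and $a$. Sufficiency is immediate.
For necessity, take $\ell<q$ and choose $\beta=r_x(a,\ell)$. Then
$a=\amax(\ell)\le\amax(q)$, so $r_x(a,q)\ge r_x(a,\ell)$.

Define $\Phi_a(y)=G(a+G^{-1}(y))$ on the range of $G$. Then $r_x(a,q)$ is the
slope of the chord of $\Phi_a$ from $G(x)$ to $G(x+q)$. A function is convex
exactly when, for every left endpoint, its chord slopes are nondecreasing in the
right endpoint. So our condition is that every $\Phi_a$ is convex. The function
$\Phi_a$ is Lipschitz, with right derivative $g(x+a)/g(x)$ at $G(x)$. The
condition is therefore equivalent to the following:
\begin{equation}
x\mapsto\ln g(x+a)-\ln g(x)\ \text{ is nondecreasing for every }a>0.
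\label{eq:increments}
\end{equation}
Convexity of $\ln g$ implies \eqref{eq:increments}. Conversely, comparing the
points $x$ and $x+a$ in \eqref{eq:increments} shows that $\ln g$ is midpoint
convex. This gives the convexity inequality for dyadic weights, and
right-continuity of $g$ extends it to all weights. Finally, $\ln p=-\ln g$.
\end{proof}

\subsection{Sharp bounds over all curves}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{The game on the cliff.} Apply Lemma~\ref{lem:triangle} with
$k(s,q)=(q-\beta s)^+$ and $\varphi(s,t)=\one\{t>\beta s\}$. Let
$n,N,\nu,\gamma$ be the resulting objects, and let $\tilde\nu=N\nu$. Equation
\eqref{eq:volterra} becomes
\[
\tau q\,n(q)=\tilde\nu\bigl([q,q/\beta)\bigr).
\]
Put $L=\ln(u/\ell)$ and $f(t)=\tilde\nu([ue^{-t},\infty))$ for $t\le L$. Then
$f=0$ on $(-\infty,0)$ and $f(0)=1$. On $[0,L]$ the function $f$ is absolutely
continuous, and almost everywhere
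\[
f'(t)=ue^{-t}\,n(ue^{-t})=\frac{f(t)-f(t-\eta)}{\tau}.
\]
Since $e^{-\eta}=\beta$ and $1/\tau-1=\theta$, the function $F(t)=e^{-t}f(t)$
satisfies
\begin{equation}
F'(t)=\theta\bigl(F(t)-F(t-\eta)\bigr),
\qquad F(0)=1,\qquad F=0\text{ on }(-\infty,0).
\label{eq:delay}
\end{equation}
Solving successively on $[0,\eta],[\eta,2\eta],\dots$ shows that
\eqref{eq:delay} has a unique solution that is locally absolutely continuous for
$t\ge0$. Let $\psi_j$ be the $j$th term of \eqref{eq:psi}, set to $0$ for
$t<j\eta$, and let $\psi_{-1}=0$. For $j\ge1$ the function $\psi_j$ is
continuous. For all $j\ge0$ we have
$\psi_j'(t)=\theta\psi_j(t)-\theta\psi_{j-1}(t-\eta)$ almost everywhere. Summing
over $j$ shows that $\Psi$, extended by $0$ to $t<0$, solves \eqref{eq:delay}.
So $F=\Psi$ on $[0,L]$, and
\[
N=f(L)=\frac u\ell\,\Psi(L),
\qquad
\gamma=\frac{\tau u}{N}=\frac{\tau\ell}{\Psi(L)}.
\]

Integrating \eqref{eq:delay} gives $\Psi(t)=1+\theta\int_{t-\eta}^t\Psi(y)\,dy$
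for $t\ge0$. We have $\theta\eta<1$, because $\ln(1/\beta)<1/\beta-1=1/\theta$.
As $\Psi$ is locally bounded, iterating this identity yields the
Pollaczek--Khinchine series
\[
\Psi(t)=\sum_{j\ge0}(\theta\eta)^j\,\Pr[U_1+\dots+U_j\le t],
\]
where the $U_i$ are independent and uniform on $[0,\eta]$. Hence $\Psi$ is
nondecreasing, with limit $1/(1-\theta\eta)=\tau/\kappa(\tau)$.

\emph{Part (a).} Draw $s$ from $\nu$ and play $a^\star([\beta s,s])$, which is
continuous in $s$. By Lemmas~\ref{lem:cliff} and~\ref{lem:triangle}(i), this
earns at least $\gamma$ at every $q\in I$. So $V(I)\ge\gamma$. For $W$, write
$a^\star(I)=\amax(t)$ with $t\in I$. Then
\[
v(a^\star(I),\ell)\le v(a^\star(I),t)=\beta G(t)\le\beta G(u)<G(\beta u).
\]
So $W(I)>\ell-\beta u$. Also $W(I)>0$, since $a^\star(I)>0$.

\emph{Part (b).} Monotone functions that converge pointwise to a continuous
limit converge uniformly on compact intervals. It therefore suffices to show
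that a curve $G$ with $|G(t)-\min\{t,B\}|\le\varepsilon$ on $[0,B+u]$, where
$3\varepsilon<\beta\ell$, has values at most $6\varepsilon$ above the bounds in
(a). We claim that for every $a\ge0$ there is an $s\in I$ such that
\begin{equation}
\Pi(a,q)\le K(s,q)+6\varepsilon\qquad\text{for all }q\in I.
\label{eq:approx}
\end{equation}
Note that $\beta G(q)\ge\beta q-\varepsilon$ on $I$. If $a\ge B$, then
$v(a,q)\le v(B,q)\le2\varepsilon<\beta G(q)$. So $\Pi(a,\cdot)=0$ on $I$, and
any $s$ will do.

Let $a<B$, and put $r=B-a$ and $s=(r+3\varepsilon)/\beta$. Then
$|v(a,q)-\min\{q,r\}|\le2\varepsilon$ on $I$. We need only consider sizes $q$
for which $a$ is admissible. For these, $r+2\varepsilon\ge\beta q-\varepsilon$,
so $q\le s$. The point $z=G^{-1}(v(a,q))$ satisfies $z\le q\le B$, so
$z\ge G(z)-\varepsilon\ge\min\{q,r\}-3\varepsilon$. Therefore
\[
\pi(a,q)=q-z\le(q-r)^++3\varepsilon\le(q-\beta s)^++6\varepsilon.
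\]
This is \eqref{eq:approx}, except that $s$ may lie outside $I$. If $s<\ell$,
then $K(s,\cdot)=0$ on $I$. If $s>u$, then $K(s,\cdot)\le K(u,\cdot)$ on $I$. In
both cases we may replace $s$ by $u$, which proves the claim.

Integrating \eqref{eq:approx} against the measures of
Lemma~\ref{lem:triangle}(ii) gives $V(I)\le\gamma+6\varepsilon$. Moreover,
$K(s,u)=0$ for $s<u$, and $K(u,\ell)=(\ell-\beta u)^+$. So \eqref{eq:approx}
also gives $W(I)\le(\ell-\beta u)^++6\varepsilon$.

\emph{Part (c).} The variable $s=\ell/U$ has density $\ell/s^2$ on
$[\ell,\infty)$. By Lemma~\ref{lem:cliff}, the expected profit at $q\ge\ell$ is
at least
\[
\int_q^{q/\beta}(q-\beta s)\,\frac{\ell}{s^2}\,ds
=\ell\Bigl(1-\beta-\beta\ln\frac1\beta\Bigr)=\kappa(\tau)\,\ell.
\qedhere
\]
\end{proof}

\subsection{Thresholds and the auction}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
A fixed front-run that earns more than $c$ at every size lies in $\Aset(I)$. By
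Theorem~\ref{thm:robust}, one exists exactly when $W(I)>c$. If $V(I)>c$, the
attack of Theorem~\ref{thm:value}(a) earns more than $c$ in expectation at every
size. Conversely, suppose that some random attack does. Averaging over a
minimizer $\mu$ from Theorem~\ref{thm:value}(b) gives $V(I)=R(\mu)>c$.

Both $W([\ell,u])$ and $V([\ell,u])$ are nondecreasing in $\ell$, and both are
less than $\ell$. So the sets of $\ell\in(0,u]$ on which they are at most $c$
are nonempty intervals with left end $0$. Call their suprema $\lfix$ and
$\lran$. Since $W\le V$, we have $\lran\le\lfix$.

To finish (a) and (b), we show that each set contains its supremum. For $W$ this
follows from the continuity of $\pi(a^\star([\ell,u]),\ell)$ in $\ell$. For $V$,
let $\ell_i\uparrow\lran$ with $\ell_i<\lran$, and choose $\mu_i$ on
$[\ell_i,u]$ with $R(\mu_i)\le c$. A subsequence converges weakly to a
probability measure $\mu$ on $[\lran,u]$. By the lower semicontinuity of $R$
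shown above, $V([\lran,u])\le R(\mu)\le c$.

For (c), Lemma~\ref{lem:mono}(iii) shows that $\lambda_c$ exists, is unique, and
is less than $c/\tau$. The remaining claims follow from \eqref{eq:chain} and
Theorem~\ref{thm:dichotomy}.

For (d), Theorem~\ref{thm:universal}(a) gives $\lfix\le c+\beta u$ and
$\lran\le c/\kappa(\tau)$. For the reverse inequalities we apply
Theorem~\ref{thm:universal}(b) to the curves of
Proposition~\ref{prop:pools}(iii). If $\ell<\min\{u,c+\beta u\}$, then
$(\ell-\beta u)^+<c$, so some curve has $W(I)<c$ and hence $\lfix\ge\ell$. If
$\ell<c/\kappa(\tau)$, then $\tau\ell/\Psi(\ln(u/\ell))<c$ for large $u$. For
such $u$, some curve has $V(I)<c$ and hence $\lran\ge\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:auction}]
We combine Theorem~\ref{thm:value}(b) with the price-competition argument of
\cite[Theorem~4.5]{LLL26}. Let $V(I)>c$, so that $R(\mu)\ge V(I)>c$ for every
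$\mu$. The function $a\mapsto\int\Pi(a,q)\,d\mu(q)$ is upper semicontinuous by
the reverse Fatou lemma, and it vanishes for large $a$. So it has a maximizer
$a_\mu$. If all traders bid $(a_\mu,R(\mu)-c)$, each gets $0$ and no deviation
earns more. Thus an equilibrium exists.

In any equilibrium someone bids, since otherwise the bid $(a_\mu,0)$ would be
profitable. The winning payment is at most $R(\mu)-c$, since the winner could
abstain. If it were smaller, a loser would gain by bidding $a_\mu$ with a
slightly higher payment. So it equals $R(\mu)-c$.

If $V(I)\le c$, a minimizing posterior has $R(\mu)\le c$. Under it no bid has a
positive expected payoff, so abstention by all is an equilibrium.
\end{proof}

\section{Deferred Proofs for Extensions}
\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:pools}]
For (i), $G(t)=Y\bigl(1-(X/(X+t))^\omega\bigr)$. So $p(t)$ is proportional to
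$(X+t)^{\omega+1}$, which is log-concave. Solving $G(z)=\beta G(\ell)$ gives the
stated expression for $w(\ell)=\ell-z$. At $\omega=1$ it equals
$(X+\ell)\bigl(1-X/(X+\tau\ell)\bigr)$, which is \eqref{eq:cp}.

For (ii), let $\Lambda(x)$ be the active liquidity after input $x$. It is a
positive step function with finitely many steps. The price is continuous, and
$(\sqrt p\,)'=1/\Lambda$ between ticks. So $p$ increases strictly to infinity,
and the pool defines a curve. The derivative $(\ln p)'=2/(\Lambda\sqrt p)$
decreases between ticks, and it jumps upward exactly where $\Lambda$ drops.

For (iii), the StableSwap invariant through $(B,B)$ can be written as
\[
x+y-\frac{\varepsilon}{xy}=2B-\frac{\varepsilon}{B^2},
\]
where $\varepsilon>0$ is inversely proportional to the amplification. On the
positive quadrant the left side is smooth and strictly concave, with positive
partial derivatives. For fixed $x$ it takes every real value. The level set is
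therefore the graph of a smooth, positive, strictly decreasing, strictly convex
function $y(x)$. Thus $G(t)=B-y(B+t)$ is a curve, with $g\to0$ because $G$ is
bounded. The number $y(B+t)$ is the positive root of
\[
y^2-\Bigl(B-t-\frac{\varepsilon}{B^2}\Bigr)y-\frac{\varepsilon}{B+t}=0.
\]
It tends to $(B-t)^+$ as $\varepsilon\to0$, so $G(t)\to\min\{t,B\}$.

For Uniswap v3, start at price $1$. Take a full-range position with liquidity
$\varepsilon$, and a position on the price range $[1,(1+\varepsilon)^2]$ with
liquidity $B/\varepsilon$. The first $B+\varepsilon^2$ units of input trade at
prices in that range, and all further input buys at most $\varepsilon$ units.
Again $G(t)\to\min\{t,B\}$.

Along both families, Theorem~\ref{thm:universal}(b) gives
$W(I)\to(\ell-\beta u)^+<\tau\ell$, whereas $w(\ell)>\tau\ell$ on every curve.
The last claim now follows from Theorem~\ref{thm:value}(c).
\end{proof}

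\begin{proof}[Proof of Proposition~\ref{prop:bits}]
On the lowest bin the guarantee is $0$, since $\Pi(a,q)<q$. On bin $j\ge1$ we
have $\ell-\beta u=Q2^{-d}(\tau(j+1)-1)$. This is largest on the top bin, where
it equals $Q(\tau-2^{-d})$. If that number is at least $c$, then
Theorem~\ref{thm:universal}(a) gives $W>c$ on the top bin for every curve. If it
is less than $c$, apply Theorem~\ref{thm:universal}(b) with $B=Q$ to each of the
finitely many bins. A curve far enough along the sequence has $W<c$ on all of
them. This proves (i). For (ii), the top bin has $\ell\ge Q/2$, so
$V\ge\kappa(\tau)Q/2>c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fee}]
We first show that $\pi_\rho(b,z)$ is nondecreasing in $z$. Let
$x(z)=G^{-1}(G(b+z)-\alpha G(b))$, so that $x(z)\le b+z$. For $h>0$,
\[
G(x(z+h))-G(x(z))=G(b+z+h)-G(b+z)\le G(x(z)+h)-G(x(z)).
\]
So $x(z+h)\le x(z)+h$, as required.

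Next, the proceeds $S(y)=b+z-G^{-1}(G(b+z)-y)$ from an effective sale of $y$ are
increasing and concave on $[0,G(b)]$. They satisfy $S(0)=0$ and
$S(G(b))=b+\pi(b,z)$, where $\pi(b,0)=0$. Hence
$\alpha S(G(b))\le S(\alpha G(b))\le S(G(b))$. Since
$\pi_\rho(b,z)=S(\alpha G(b))-b/\alpha$, we obtain
\begin{equation}
\alpha\,\Pi(b,\alpha q)-(\alpha^{-1}-\alpha)\,b\le\Pi_\rho(b,q)\le\Pi(b,\alpha q).
\label{eq:feebounds}
\end{equation}

For (i), a front-run $b\le a^\star(\alpha I)$ has worst-case payoff
$\pi_\rho(b,\alpha\ell)$. A larger one fails at some size, where by
\eqref{eq:feebounds} it earns at most $0=\pi_\rho(0,\alpha\ell)$. This gives the
formula for $W_\rho$. The bounds on $V_\rho$ follow from \eqref{eq:feebounds},
because the optimal attack of Theorem~\ref{thm:value} for $\alpha I$ uses only
front-runs of size at most $\amax(\alpha\ell)$.

For (ii), Theorem~\ref{thm:dichotomy} gives
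$a^\star(\alpha I)=\amax(\alpha\ell)$. Therefore
\[
W_\rho(I)\le V_\rho(I)\le\sup_{b\ge0}\Pi_\rho(b,\ell)=W_\rho(I).
\]
Put $z=\alpha\ell$. Since $\ln g$ is convex, $g$ is continuous at $z$. So the
right derivative of $\pi_\rho(\cdot,z)$ at $0$ is
\[
1-\frac{g(z)-\alpha g(0)}{g(z)}-\frac1\alpha=\frac{\alpha g(0)}{g(z)}-\frac1\alpha.
\]
If $p(z)>p(0)/\alpha^2$, this is positive, and a small front-run is profitable.

Suppose instead that $g(z)\ge\alpha^2g(0)$ and that $\pi_\rho(b,z)>0$ for some
$b>0$. The proceeds $m=S(\alpha G(b))$ then satisfy $b/\alpha<m\le b+z$, and
\begin{align*}
\alpha G(b)=\int_{b+z-m}^{b+z}g(x)\,dx
&>\int_{b+z-b/\alpha}^{b+z}g(x)\,dx
=\frac1\alpha\int_0^b g\Bigl(b+z-\frac{b-t}{\alpha}\Bigr)dt\\
&\ge\frac1\alpha\int_0^bg(z+t)\,dt
\ge\frac{g(z)}{\alpha g(0)}\,G(b)\ge\alpha G(b).
\end{align*}
The second line uses that $g$ is decreasing, and then that log-convexity gives
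$g(z+t)g(0)\ge g(z)g(t)$. This is a contradiction, so the value is $0$.
\end{proof}

\end{document}
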